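# Perfect Bayesian Nash Equilibria of Linear-Quadratic Deception Games with Bayesian Beliefs and Separately Actuated Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon linear-quadratic games in which each robot hides a type from a finite set. Huang and Zhu obtained a unique affine Perfect Bayesian Nash Equilibrium (PBNE) when beliefs do not depend on actions. For Bayesian beliefs they proposed a receding-horizon policy without an error bound. We treat Bayesian beliefs exactly, for two or more robots that each actuate their own block of a public state under independent noises with positive continuous densities. We make three contributions. First, we prove that an exact PBNE in behavior strategies exists, without public randomization or communication. This holds under the Riccati conditions of Huang and Zhu when the system and cost matrices depend weakly on the types, however different the private targets are. It holds for arbitrary matrices when actions lie in compact sets or are sufficiently penalized. Second, for Gaussian noise and data within a small distance $\delta$ of a type-independent game that meets the Riccati conditions, every PBNE is within $O(\delta^2)$ of the receding-horizon policy, and any two PBNEs agree to every order in $\delta$. These bounds carry polynomial weights in the states. Third, a pursuit-evasion example shows that the order $\delta^2$ is sharp and that a pure PBNE can fail to exist for every $\delta>0$.

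**Note to Practitioners.** A robot that knows it is being watched can move so as to mislead the observer. The receding-horizon controller ignores this incentive because it plans as if beliefs were frozen. For separately actuated robots with Gaussian noise and similar types, we show that the resulting error is of second order in the difference between the types. When the stakes are high, however, equilibrium may force a robot to randomize its controls. Our existence proof does not provide an algorithm.

## I. Introduction

Deception among robots works through inference. An evader bends his path because the pursuer reads his target from it, and the pursuer discounts the path because she expects the bend. A model of deception should therefore let beliefs respond to actions.

Huang and Zhu [1] formulate this interaction as a dynamic game with private types. Their Theorem 1 gives a unique affine PBNE of the Linear-Quadratic (LQ) game when certain matrices $R_i^k$ are positive definite and certain matrices $\mathbf W^{0,k}$ are nonsingular. It requires *extrinsic* belief dynamics, which are independent of the actions. For *intrinsic* dynamics such as Bayes' rule, they neither prove that an equilibrium exists nor bound the error of their approximation.

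Bayesian beliefs raise three difficulties. First, a player's cost is no longer convex in his action, because the action moves the others' beliefs. Second, the continuation equilibrium need not be unique or continuous in the beliefs. The usual remedy is a public lottery, which the robots do not have. Third, actions and costs are unbounded, so a fixed-point argument needs bounds that survive the incentive to deceive.

We resolve these difficulties for *separately actuated* robots. Each robot's action and type enter only its own block of the state equation, and the blocks receive independent noises. The blocks may still be coupled through the state and the costs. This class contains the decoupled dynamics of [1, Definition 5] with independent noises, but it excludes robots that push a shared payload.

Theorem 1 proves existence under Bayesian beliefs. When types affect only the reference trajectories, its matrix conditions are those of [1], with no smallness assumption. Theorem 2 shows that the affine structure and the uniqueness in [1] persist approximately when the noise is Gaussian and the types are close. Proposition 2 shows that the pure affine form cannot persist exactly.

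### A. Related Works

Gupta et al. [2] solve LQ Gaussian games in which common beliefs are independent of strategies. Vasal and Anastasopoulos [3] construct linear signaling equilibria for Gaussian types and observed actions, and Vasal [4] studies existence when actions are observed. For finite games with hidden actions, Ouyang et al. [5] give a backward procedure that yields an equilibrium provided each step is solvable. Milzman and Maity [6] study type deception in noise-free zero-sum LQ games with separate actuation. They use ex-ante equilibria in linear strategies and leave perfect Bayesian equilibria to future work.

For continuous games with observed actions, existence is known with public randomization [7] or with atomless moves of nature [8]. Myerson and Reny [9] obtain approximate equilibria under general information. Exact existence results such as [10] build on the absolute continuity condition of Milgrom and Weber [11], which a publicly observed continuous state violates. We know of no earlier exact existence theorem that covers the present game.

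We borrow several ideas. The recursion on sets of continuation costs and the use of extreme points come from Abreu, Pearce, and Stacchetti [12]. Selecting payoffs from a convexified correspondence inside a fixed point follows Simon and Zame [13] and Nowak and Raghavan [14]. Lemma 2 is a version of the perturbation argument behind sets with given marginals [15] and the mutual purification of Chen, He, Li, and Sun [16]. We use it to remove the public lottery from a dynamic game.

### B. Notations and Organization of the Paper

We write $|\cdot|$ for the Euclidean or operator norm, $\top$ for transpose, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The set of probability measures on $\mathcal X$ is $\Delta(\mathcal X)$, and $\operatorname{co}$ denotes convex hull. The constant $C$ may change from line to line. We drop the stage index $k$ when it is fixed.

| Variable | Meaning |
|---|---|
| $t=(i,\theta_i)\in\mathcal T$ | Agent, i.e., player $i$ with type $\theta_i$ |
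| $h^k=[x^0,\dots,x^k]$ | Public state history |
| $\lambda\in\Lambda$ | Normalized likelihoods of the types |
| $s$, $\sigma$ | Stage profile, strategy profile |
| $c$, $V^k$ | Continuation cost, equilibrium cost |
| $\epsilon$, $\delta$ | Spread of the matrices, spread of all data |

Section II defines the game. Section III proves the two theorems. Section IV presents the example, and Section V concludes.

## II. Dynamic Game with Private Types

There are $N\ge2$ players and stages $0,\dots,K$. Player $i$ has a fixed private type $\theta_i$ in a finite set $\Theta_i$. We call $t=(i,\theta_i)$ an *agent*. Whenever $t$ and $i$ appear together, $i$ is the player of $t$. The public state $x=[x_1;\dots;x_N]\in\mathbb R^n$ has blocks $x_i\in\mathbb R^{n_i}$ with $n_i\geq1$. The actions $u_i\in\mathbb R^{m_i}$ are hidden, and

$$x_i^{k+1}=A_t^kx^k+B_t^ku_i^k+w_i^k.\tag{1}$$

The noises $w_i^k$ are independent of one another and of the types. Each has zero mean, finite variance, and a bounded, continuous, strictly positive density $\varphi_i^k$. The stage cost is

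$$g_t^k(x,u)=(x-\hat x_t^k)^\top D_t^k(x-\hat x_t^k)+\sum_{j=1}^Nu_j^\top F_{tj}^ku_j,\tag{2}$$

with no action terms at stage $K$. The cost matrices are symmetric and may be indefinite.

### A. Forward Belief Dynamics

A *stage profile* $s=(s_t)_{t\in\mathcal T}$ gives each agent a distribution over actions with finite second moment. Its vector of means is $\bar s$. A *strategy profile* $\sigma$ consists of Borel maps from histories $h^k$ to stage profiles $\sigma^k(h^k)$, with second moments at most $C\langle h^k\rangle^2$. Under $s$ at state $x$, the next block of agent $t$ has density

$$\rho_t(y_i)=\int\varphi_i(y_i-A_tx-B_ta)\,s_t(da)>0.$$

Each agent has an initial belief $l_t^0\in\Delta(\Theta_{-i})$ with full support. These beliefs are common knowledge, but they need not come from a common prior. Let $\Lambda=\prod_j\Delta(\Theta_j)$. Start from uniform distributions $\lambda_j^0$ and set $\lambda^{k+1}=\Gamma(\lambda^k,x^k,\sigma^k(h^k),x^{k+1})$, where

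$$\Gamma_j(\lambda,x,s,y)(\theta_j)\ \propto\ \lambda_j(\theta_j)\,\rho_{(j,\theta_j)}(y_j).\tag{3}$$

Bayes' rule then gives agent $t$ the belief $l_t(\cdot\mid\lambda^k)$, where

$$l_t(\theta_{-i}\mid\lambda)\ \propto\ l_t^0(\theta_{-i})\prod_{j\ne i}\lambda_j(\theta_j).\tag{4}$$

This remains true after he deviates, because the likelihood of his own block does not involve $\theta_{-i}$. The normalizing sum in (4) is at least $\min l_t^0$, so $l_t$ is Lipschitz on $\Lambda$.

### B. Equilibrium Concept and Dynamic Programming

**Definition 1 (PBNE).** A strategy profile $\sigma$, with the beliefs (3)–(4), is a PBNE if at every history $h^k$ it minimizes each agent's expected remaining cost. Here $\theta_{-i}$ is drawn once from $l_t(\cdot\mid\lambda^k)$ and the other players follow $\sigma$. A deviation may depend on the deviator's past actions and need only have square-integrable actions.

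Fix $(\lambda,x)$, a stage profile $s$, and a Borel *continuation cost* $c:\mathbb R^n\to\mathbb R^{\mathcal T}$ of at most quadratic growth. Let $\mathbb E_t$ denote expectation when $\theta_{-i}\sim l_t(\cdot\mid\lambda)$ and the $u_j\sim s_{(j,\theta_j)}$, $j\ne i$, are drawn independently. Put $p_t(y_{-i})=\mathbb E_t\prod_{j\ne i}\rho_{(j,\theta_j)}(y_j)$. The cost of action $a$ is

$$J_t(a)=\mathbb E_t\,g_t(x,a,u_{-i})+\int c_t(y)\,\varphi_i(y_i-A_tx-B_ta)\,p_t(y_{-i})\,dy.\tag{5}$$

We call $s$ a *stage equilibrium* if each $s_t$ is concentrated on minimizers of $J_t$. Its *cost* is the vector $(\int J_t\,ds_t)_t$.

By Scheffé's lemma, probability densities that converge pointwise to a density, with convergence of second moments, converge in $L^1(\langle y\rangle^2dy)$. In particular, $J_t$ is continuous.

**Definition 2 (Solution).** A *solution* consists of Borel maps $\sigma^k,\lambda^k,V^k$ of the history with the following properties. First, $V^K=g^K$. Second, $\sigma^k(h^k)$ is a stage equilibrium at $(\lambda^k(h^k),x^k)$ with continuation cost $V^{k+1}(h^k,\cdot)$ and cost $V^k(h^k)$. The maps $\lambda^k$ need not obey (3), and histories may start at any stage.

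**Proposition 1.** A strategy profile is a PBNE if and only if it forms a solution together with the beliefs (3) and its own expected costs.

*Proof.* Let $V_t^k$ be the expected remaining cost under $\sigma$. It grows at most quadratically. Neither the agent's belief nor the others' strategies depend on his past actions. Hence (5), with $c=V^{k+1}(h^k,\cdot)$, is the cost of playing $a$ once and then returning to $\sigma$, and $V_t^k=\int J_t\,d\sigma^k_t$. A PBNE therefore satisfies $J_t(a)\ge V_t^k$ for all $a$, which is the stage equilibrium condition. Conversely, take expectations of this inequality along any deviation and sum over the stages. The sum telescopes, so the deviation costs at least $V_t^k$. ∎

## III. Riccati Conditions and Bayesian Equilibria

We compare the game with a *nominal game* whose matrices $\mathring A_i^k,\mathring B_i^k,\mathring D_i^k,\mathring F_{ij}^k$ do not depend on the types. The *matrix spread* is the largest distance between a matrix in (1)–(2) and its nominal counterpart. Stack the blocks $\mathring A_i$ into $\mathring A$, and let $\mathring B=\operatorname{Diag}[\mathring B_1,\dots,\mathring B_N]$. Starting from $S_i^K=\mathring D_i^K$, define

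$$Q_i^k(x,u)=x^\top\mathring D_i^kx+\sum_ju_j^\top\mathring F_{ij}^ku_j+(\mathring A^kx+\mathring B^ku)^\top S_i^{k+1}(\mathring A^kx+\mathring B^ku).$$

Write $\frac12\nabla_{u_i}Q_i^k=R_i^ku_i+\sum_{j\ne i}G_{ij}^ku_j+H_i^kx$. For a vector $a=(a_t)_t$ of actions, let

$$(W^k(\lambda)a)_t=R_i^ka_t+\sum_{j\ne i}G_{ij}^k\,\mathbb E_t[a_{(j,\theta_j)}].$$

If $W^k(\lambda)$ is nonsingular, it maps the type-independent vectors onto themselves. There are then unique gains $\Psi_i^k$ with $R_i^k\Psi_i^k+\sum_{j\ne i}G_{ij}^k\Psi_j^k+H_i^k=0$. We continue the recursion by $x^\top S_i^kx=Q_i^k(x,\Psi^kx)$.

**Definition 3 (Regularity).** The nominal game is *regular* if every $R_i^k$ is positive definite and every $W^k(\lambda)$, $\lambda\in\Lambda$, is nonsingular.

The matrix $W^k$ is the matrix $\mathbf W^{0,k}$ of [1]. Regularity is thus the hypothesis of [1, Theorem 1] for the nominal matrices and the beliefs (4).

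### A. Intrinsic Belief Dynamics and Existence of Equilibrium

**Theorem 1.** Consider the game (1)–(2) with the Bayesian beliefs (3)–(4).

**(a)** Suppose that the nominal game is regular. There are $\epsilon_0,C>0$, depending only on the nominal matrices and the initial beliefs, with the following property. If the matrix spread is at most $\epsilon\in(0,\epsilon_0]$, then a PBNE exists for all reference trajectories and all noise densities allowed in Section II. Moreover, there is $b<\infty$ such that in every PBNE and at every history,

$$|a-\Psi_i^kx^k|\le C\epsilon^{2^{-K}}|x^k|+b,\qquad |V_t^k-(x^k)^\top S_i^kx^k|\le C\epsilon^{2^{-K}}|x^k|^2+b\tag{6}$$

for each action $a$ in the support of $\sigma_t^k$.

**(b)** If each player's actions are restricted to a nonempty compact set, then a PBNE exists for arbitrary matrices.

If the matrices do not depend on the types, $\epsilon$ can be taken arbitrarily small. Then (6) says that every PBNE follows the Riccati gain up to an error $o(|x|)$.

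We need two lemmas. For a stage profile $s$, let $\hat u_t$ minimize the quadratic $a\mapsto\mathbb E_tQ_i(x,a,u_{-i})$. The *residual* of agent $t$ is $\xi_t=a-\hat u_t$ with $a\sim s_t$. Let $R$ be block diagonal with blocks $R_i$, and regard $\Psi x$ as a type-independent vector. The first-order conditions for $\hat u$ read $R\bar\xi=W(\lambda)(\bar s-\Psi x)$, where $\bar\xi$ is the vector of mean residuals. Hence

$$\hat u=\Psi x+(W(\lambda)^{-1}R-I)\bar\xi.\tag{7}$$

The inverse is bounded on the compact set $\Lambda$.

**Lemma 1 (A Priori Bounds).** In case (a), with $\epsilon_0$ small enough, there are boxes

$$\mathcal I^k(x)=\{v\in\mathbb R^{\mathcal T}:|v_t-x^\top S_i^kx|\le\alpha_k|x|^2+\beta_k\text{ for all }t\}$$

and continuous radii $0<r_k(x)\le C\alpha_k|x|+b$, where $\alpha_k\le C\epsilon^{2^{-K}}$ and $g^K(x)\in\mathcal I^K(x)$. Whenever $c(y)\in\mathcal I^{k+1}(y)$ almost everywhere, the following hold at stage $k$.

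1. If all residuals of $s$ are bounded by $r_k(x)$, then each $J_t$ attains its global minimum within distance $r_k(x)$ of $\hat u_t$.
2. Every stage equilibrium has residuals bounded by $r_k(x)$ and cost in $\mathcal I^k(x)$.

For fixed $\epsilon$ and noise, $\beta_k$ and $b$ are uniform over bounded sets of reference trajectories.

*Proof.* In this proof $C$ depends only on the nominal matrices and the initial beliefs. The inequality $2|x^\top D\hat x|\le\epsilon|x|^2+|D\hat x|^2/\epsilon$ lets us take $\alpha_K=2\epsilon$. Given the box at stage $k+1$, put $\alpha=\alpha_{k+1}+\epsilon$. The same inequality, the bound on the spread, and the zero mean of the noise give a constant $\beta>0$ such that

$$|J_t(a)-\mathbb E_tQ_i(x,a,u_{-i})|\le C\alpha\big(|x|^2+|a|^2+\mathbb E_t|u_{-i}|^2\big)+\beta.\tag{8}$$

Let $\kappa$ bound the $L^2$ norms of all residuals. By (7), $|\hat u_t|^2+\mathbb E_t|u_{-i}|^2\le C(|x|^2+\kappa^2)$. Moving from $\hat u_t$ to $\hat u_t+\xi$ raises $\mathbb E_tQ_i$ by $\xi^\top R_i\xi$. So $J_t(\hat u_t+\xi)\le J_t(\hat u_t)$ implies

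$$\xi^\top R_i\xi\le C\alpha(|x|^2+\kappa^2+|\xi|^2)+2\beta.$$

If $\alpha$ is below a threshold set by $C$ and the matrices $R_i$, this yields

$$|\xi|^2\le\tfrac12\kappa^2+\tfrac12r_k(x)^2,\qquad r_k(x)^2:=C(\alpha|x|^2+\beta).\tag{9}$$

For statement 1, take $\kappa=r_k(x)$. The sublevel set of $J_t$ through $\hat u_t$ lies in the stated ball, and $J_t$ is continuous.

For statement 2, let $\kappa$ be the largest $L^2$ norm of a residual. Every residual satisfies (9) almost surely. Integrating gives $\kappa\le r_k(x)$, and then (9) gives $|\xi_t|\le r_k(x)$. By (7), all actions in the supports satisfy

$$|a-\Psi_ix|\le Cr_k(x).\tag{10}$$

By (8) and (10), the cost differs from $x^\top S_i^kx$ by at most

$$Cr_k(|x|+r_k)+C\alpha(|x|^2+r_k^2)+\beta\ \le\ C\sqrt\alpha\,|x|^2+C\beta/\sqrt\alpha.$$

Here we used $r_k|x|\le\sqrt\alpha|x|^2+r_k^2/\sqrt\alpha$. Set $\alpha_k=C\sqrt\alpha$ and $\beta_k=C\beta/\sqrt\alpha$. Then $\alpha_k\le C\epsilon^{2^{k-K}}$, so the threshold is respected at every stage when $\epsilon_0$ is small. ∎

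**Lemma 2 (Invisible Perturbations).** Let $Y\subset\mathbb R^n$ be a bounded Borel set of positive measure, and let $f_t$, $t\in\mathcal T$, be bounded Borel functions on $Y$. There is a Borel function $\zeta:Y\to[-1,1]$, nonzero on a set of positive measure, such that

$$\int_Y\zeta(y)f_t(y)\psi(y_i)\,dy=0$$

for every agent $t=(i,\theta_i)$ and every bounded Borel function $\psi$ on $\mathbb R^{n_i}$.

*Proof.* Let $L=|\mathcal T|+1$. For nonzero $\tau_i\in\mathbb R^{n_i}$ and $\ell\in\{1,\dots,L\}^N$, put $\tau(\ell)=[\ell_1\tau_1;\dots;\ell_N\tau_N]$. Translation is continuous in $L^1$, so $\bigcap_\ell(Y-\tau(\ell))$ has positive measure when the $\tau_i$ are small. Choose a Borel subset $Y_0$ of it with positive measure and diameter less than $\min_i|\tau_i|$. The sets $Y_0+\tau(\ell)$ are disjoint subsets of $Y$.

For $y\in Y_0$, consider the homogeneous linear system

$$\sum_{\ell:\ \ell_i=q}\zeta_\ell\,f_t(y+\tau(\ell))=0,\qquad t\in\mathcal T,\quad q=1,\dots,L.$$

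It has $|\mathcal T|L$ equations and $L^N>|\mathcal T|L$ unknowns. Gaussian elimination gives a solution $\zeta_\ell(y)$ that is Borel in $y$ and has $\max_\ell|\zeta_\ell(y)|=1$. Define $\zeta(y+\tau(\ell))=\zeta_\ell(y)$, and $\zeta=0$ elsewhere. The integral in the statement equals

$$\int_{Y_0}\sum_{q=1}^L\psi(y_i+q\tau_i)\sum_{\ell:\ \ell_i=q}\zeta_\ell(y)f_t(y+\tau(\ell))\,dy=0.\qquad∎$$

We also use two standard results from [17].

- *Kakutani–Fan–Glicksberg theorem.* A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.
- *Measurable maximum theorem.* If a measurable correspondence has nonempty compact values in a separable metric space, then so does the correspondence of maximizers of a continuous function over it, and the latter is measurable.

Successively maximizing a sequence of continuous functions that separates points leaves a single point. This point depends measurably on the parameter, because it lies in a closed set exactly when all the nested compact sets of maximizers meet that set. We call it a *lexicographic selection*.

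*Proof of Theorem 1.* The bounds (6) follow from Proposition 1, Lemma 1, and (10) by backward induction. We prove existence in four steps and write $z=(\lambda,x)$.

*Step 1: A compact description of the stage game.* In case (a), let $\mathcal X_t$ be the closed unit ball of $\mathbb R^{m_i}$ and let $\mathcal P=\prod_t\Delta(\mathcal X_t)$, with the weak topology. For $\nu\in\mathcal P$ with means $\bar\nu$, define

$$U_t(z,\nu,\xi)=\Psi_ix+r_k(x)\big[((W(\lambda)^{-1}R-I)\bar\nu)_t+\xi\big].$$

Let $s_t(z,\nu)$ be the image of $\nu_t$ under $U_t(z,\nu,\cdot)$. The means of this profile are $\Psi x+r_k(x)W(\lambda)^{-1}R\bar\nu$, so its mean residuals are $r_k(x)\bar\nu$. Hence $\hat u_t=U_t(z,\nu,0)$ and the residuals are $r_k(x)\xi$.

In case (b), let $\mathcal X_t$ be the action set and $U_t(z,\nu,\xi)=\xi$. Take $\mathcal I^k(x)=\{v:\max_t|v_t|\le\beta_k\langle x\rangle^2\}$, with $\beta_K,\dots,\beta_0$ successively large enough.

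Let $\mathcal C$ be the set of continuation costs, modulo null sets, with $c(y)\in\mathcal I^{k+1}(y)$ almost everywhere. Give it the weak-* topology of $c/\langle\cdot\rangle^2\in L^\infty$. It is convex, compact, and metrizable. In both cases, for $c\in\mathcal C$ and $s=s(z,\nu)$:

- (P1) $J_t$ attains its minimum over all feasible actions on the set $U_t(z,\nu,\mathcal X_t)$.
- (P2) If $s$ is a stage equilibrium, then its cost lies in $\mathcal I^k(x)$.

The densities $\rho_t$ are positive and jointly continuous in $(z,\nu,y_i)$. Hence the updated likelihood vector, written $\Gamma(z,\nu,y)$, is jointly continuous. By Scheffé's lemma, the density in (5) is continuous in $(a,z,\nu)$ as an element of $L^1(\langle y\rangle^2dy)$. Thus $J_t$ is jointly continuous in $(a,z,\nu,c)$.

*Step 2: Backward recursion.* We construct correspondences $\mathcal E^k$ with closed graph and nonempty values $\mathcal E^k(z)\subset\mathcal I^k(x)$. Put $\mathcal E^K(z)=\{g^K(x)\}$. Given $\mathcal E^{k+1}$, let $\mathcal Z^k$ be the set of triples $(z,\nu,c)$ such that $s(z,\nu)$ is a stage equilibrium for $c$ and

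$$c(y)\in\operatorname{co}\mathcal E^{k+1}(\Gamma(z,\nu,y),y)\quad\text{for almost every }y.\tag{11}$$

Condition (11) is closed in $(z,\nu,c)$. Indeed, for a direction $e$, the function $\pi_e(z)=\max\{e^\top v:v\in\mathcal E^{k+1}(z)\}$ is upper semicontinuous and locally bounded. Take a convergent sequence of triples that satisfy (11). For every bounded Borel set $Y$, the reverse Fatou lemma shows that the limit satisfies

$$\int_Ye^\top c(y)\,dy\le\int_Y\pi_e(\Gamma(z,\nu,y),y)\,dy.$$

A countable dense set of directions then gives (11). The stage equilibrium condition is closed by Step 1. So $\mathcal Z^k$ is closed.

Fix $z$. Map $(\nu,c)\in\mathcal P\times\mathcal C$ to the set of pairs $(\nu',c')$ with two properties. Each $\nu'_t$ is concentrated on the minimizers of $\xi\mapsto J_t(U_t(z,\nu,\xi))$ over $\mathcal X_t$, where $J_t$ is computed from $(z,\nu,c)$. The function $c'$ satisfies (11) for $(z,\nu)$. This correspondence has convex values and closed graph. Its values are nonempty because $\mathcal E^{k+1}$ has a Borel selection. It therefore has a fixed point, and by (P1) the fixed point gives a triple in $\mathcal Z^k$.

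Let $\mathcal E^k(z)$ be the set of costs of the triples $(z,\nu,c)\in\mathcal Z^k$. It is nonempty, and it lies in $\mathcal I^k(x)$ by (P2). Its graph is closed because $\mathcal P\times\mathcal C$ is compact.

*Step 3: Removing the convex hull.* For $\omega=(z,v)$ in the graph of $\mathcal E^k$, consider the pairs $(\nu,c)$ such that $(z,\nu,c)\in\mathcal Z^k$ has cost $v$. They form a nonempty compact set, and this correspondence has closed graph. Let $(\nu_\omega,c_\omega)$ be its lexicographic selection for a separating sequence of continuous *linear* functionals. Integrals of a countable dense family of continuous functions against the $\nu_t$, and integrals of the $c_t$ over rational cubes, form such a sequence.

We claim that, with $\Gamma(y)=\Gamma(z,\nu_\omega,y)$,

$$c_\omega(y)\in\mathcal E^{k+1}(\Gamma(y),y)\quad\text{for almost every }y.\tag{12}$$

Suppose not. Then $c_\omega(y)$ is not an extreme point of $\operatorname{co}\mathcal E^{k+1}(\Gamma(y),y)$ for $y$ in some bounded Borel set $Y$ of positive measure. For $y\in Y$, the vectors $e$ such that both $c_\omega(y)\pm e$ lie in this convex hull form a compact set with a nonzero element. This set depends measurably on $y$, since $\operatorname{co}\mathcal E^{k+1}$ is locally bounded and has closed graph. Maximizing first $|e|$ and then the coordinates gives a bounded Borel selection $e(y)\ne0$.

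Apply Lemma 2 with $f_t(y)=e_t(y)p_t(y_{-i})$, and extend $\zeta e$ by zero outside $Y$. Both $c_\omega\pm\zeta e$ satisfy (11). Taking $\psi(y_i)=\varphi_i(y_i-A_tx-B_ta)$ shows that they give the same value $J_t(a)$ as $c_\omega$, for every agent and every action. So both pairs $(\nu_\omega,c_\omega\pm\zeta e)$ were eligible in the selection. The first functional that does not vanish on $(0,\zeta e)$ is strictly larger at one of them than at $(\nu_\omega,c_\omega)$, while all earlier functionals agree. This contradiction proves (12).

*Step 4: Forward construction.* Define $\gamma^k(\omega,y)$, coordinate by coordinate, as the upper limit of the averages of $c_\omega$ over the balls with center $y$ and radii $1,\frac12,\frac13,\dots$. Each average is jointly continuous in $(c_\omega,y)$, so $\gamma^k$ is Borel. By Lebesgue's differentiation theorem, $\gamma^k(\omega,\cdot)=c_\omega$ almost everywhere.

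On the Borel set where $\gamma^k(\omega,y)\notin\mathcal E^{k+1}(\Gamma(z,\nu_\omega,y),y)$, replace it by a fixed Borel selection of $\mathcal E^{k+1}$ evaluated at that point. By (12), this changes only a null set of $y$ for each $\omega$.

Choose $V^0(x^0)\in\mathcal E^0(\lambda^0,x^0)$ in a Borel way. With $z^k=(\lambda^k,x^k)$ and $\omega^k=(z^k,V^k)$, set

$$\sigma^k=s(z^k,\nu_{\omega^k}),\qquad\lambda^{k+1}=\Gamma(z^k,\nu_{\omega^k},x^{k+1}),\qquad V^{k+1}=\gamma^k(\omega^k,x^{k+1}).$$

Then $V^k\in\mathcal E^k(z^k)$ at every history, so $V^K=g^K$. These maps form a solution that obeys (3), and the actions are bounded by $C\langle x^k\rangle$. By backward induction, $V^k$ is the expected remaining cost of $\sigma$. Proposition 1 shows that $\sigma$ is a PBNE. ∎

**Remark 1 (Noise as a Public Lottery).** The convex hull in (11) amounts to a public lottery over continuation equilibria. Step 3 replaces the lottery by the joint fluctuation of the state blocks. A player can shift only his own block, so he can neither exploit nor bias the replacement.

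**Corollary 1 (Costly Control).** Let the matrices in (1)–(2) be arbitrary. If each player pays an additional cost $f|u_i^k|^2$ at every nonterminal stage, then a PBNE exists for all sufficiently large $f$.

*Proof.* Use the variables $L^{K+1-k}x^k$ and $\sqrt f\,u^k$. The matrices become $A_t^k/L$, $L^{K-k}B_t^k/\sqrt f$, $D_t^k/L^{2(K+1-k)}$, and $F_{tj}^k/f$, with $I$ added to the own-action weight. The nominal game with $\mathring F_{ii}=I$ and all other matrices zero is regular. Its $\epsilon_0$ does not depend on the noise or the references. Choose first $L$ and then $f$ so large that the matrix spread is at most $\epsilon_0$, and apply Theorem 1(a). ∎

### B. Receding-Horizon Control and Asymptotic Uniqueness

Now give the nominal game type-independent reference trajectories as well. Let $\delta$ bound both the matrix spread and the distances between the actual and nominal references.

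The receding-horizon policy of [1, Algorithms 1 and 2] solves the game with the current belief frozen. In our terms, $u_t^{\mathrm{RH},k}(\lambda,x)$ and $V_t^{\mathrm{RH},k}(\lambda,x)$ are the action and the cost in the solution whose likelihood vector always equals $\lambda$.

If the nominal game is regular and $\delta$ is small, this solution exists, with affine actions and quadratic costs. Indeed, a quadratic continuation cost makes $J_t$ quadratic. Its Hessian and the matrix of the first-order system are continuous in the data and in $\lambda$, and they equal $2R_i$ and $2W(\lambda)$ at $\delta=0$. Backward induction and compactness of $\Lambda$ give the claim.

For two stage profiles, define

$$d(s,s')=\max_t\ \sup\{|a-a'|:a\in\operatorname{supp}s_t,\ a'\in\operatorname{supp}s'_t\}.$$

**Theorem 2.** Suppose that the nominal game is regular, the actions are unconstrained, and the noises are Gaussian. There are $\delta_0,C,p>0$, depending only on the nominal game, the initial beliefs, and the noise, such that for $\delta\le\delta_0$ a PBNE exists and the following hold at every history.

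**(a)** In every PBNE, each action $a$ in the support of $\sigma_t^k$ satisfies

$$|a-u_t^{\mathrm{RH},k}(\lambda^k,x^k)|+|V_t^k-V_t^{\mathrm{RH},k}(\lambda^k,x^k)|\le C\delta^2\langle x^k\rangle^p.$$

**(b)** Every PBNE is pure wherever $C\delta\langle x^k\rangle^p\le1$.

**(c)** For each integer $q\ge1$ there are $C_q,p_q$, independent of $\delta$, such that any two PBNEs satisfy

$$d(\sigma^k,\sigma'^k)+|\lambda^k-\lambda'^k|+|V^k-V'^k|\le C_q\delta^q\langle h^k\rangle^{p_q}.$$

*Proof.* Existence follows from Theorem 1. We consider solutions that start at an arbitrary stage $k_0$, with histories $h=[x^{k_0},\dots,x^k]$. In this proof, $O(\eta)$ denotes a quantity bounded by $C\eta\langle h\rangle^p$, with $C$ and $p$ uniform in $\delta$, the history, and the solution. Lemma 1 with $\epsilon=\epsilon_0$ confines all equilibrium actions to a ball $|u|\le C\langle x\rangle$. All estimates in $u$ below are uniform on such a ball.

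Let $\mathring u^k(x)$ and $\mathring V_i^k(x)$ be the affine feedback equilibrium and the quadratic cost of the nominal game. Let $\mathring Q_i(x,u)$ be the nominal stage cost plus the expectation of $\mathring V_i^{k+1}$. It has the same quadratic part as $Q_i$, and $\mathring Q_i(x,\mathring u)=\mathring V_i^k(x)$.

For a given solution, define

$$\Phi_t(\theta,u)=g_t(x,u)+\int V_t^{k+1}(h,y)\,\varphi(y-\mu)\,dy,\qquad\Omega_t=\Phi_t-\mathring Q_i.$$

Here $\varphi$ is the joint noise density and $\mu=\mu(\theta,x,u)$ is the mean of the next state in (1). Then $J_t(a)=\mathbb E_t\Phi_t(\theta,a,u_{-i})$. Every action $a$ in the support of $s_t$ satisfies the first-order condition

$$R_i(a-\mathring u_i)+\sum_{j\ne i}G_{ij}\,\mathbb E_t[u_j-\mathring u_j]=-\tfrac12\,\mathbb E_t\nabla_{u_i}\Omega_t(\theta,a,u_{-i}).\tag{13}$$

We use two facts.

- (F1) If a function of $(h,y)$ is $O(\eta)$, then its integral against $\varphi(y-\mu)$ and the first two $u$-derivatives of that integral are $O(\eta)$. This follows by differentiating the Gaussian density.
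- (F2) Suppose that $\big|R_i(a-a')+\sum_{j\ne i}G_{ij}\mathbb E_t[\bar s_{(j,\theta_j)}-\bar s'_{(j,\theta_j)}]\big|\le\eta$ for all agents and all support points $a,a'$ of $s_t,s'_t$. Then $d(s,s')\le C\eta$. To see this, average over $a$ and $a'$, invert $W(\lambda)$ to bound $\bar s-\bar s'$, and substitute back.

*Step 1: Every solution is within $O(\delta)$ of the nominal one.* We have $V^K-\mathring V^K=O(\delta)$. Suppose that $V^{k+1}-\mathring V^{k+1}=O(\delta)$. Then $\Omega_t$ is the sum of a quadratic polynomial with coefficients of order $\delta$ and an integral covered by (F1). So

$$\Omega_t,\ \nabla_u\Omega_t,\ \nabla_u^2\Omega_t=O(\delta).\tag{14}$$

By (13) and (F2), all support points satisfy $a-\mathring u_i=O(\delta)$. Hence $\Phi_t-\mathring V_i^k(x)=O(\delta)$ on the supports, and $V^k-\mathring V^k=O(\delta)$. This completes the induction.

By (14), the Hessian of $J_t$ is $2R_i+O(\delta)$ on a ball that contains the support. Starting the solution at the current history makes $\langle h\rangle=\langle x^k\rangle$. So $J_t$ is strictly convex on this ball when $C\delta\langle x^k\rangle^p\le1$, for suitable $C$ and $p$. This proves (b).

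*Step 2: Comparing two solutions gains one order.* Let $q\geq1$. Suppose that two solutions satisfy $d(\sigma,\sigma')=O(\delta^q)$ and $\lambda-\lambda'=O(\delta^q)$ at all histories. We claim that

$$d(\sigma,\sigma')=O(\delta^{q+1}),\qquad V-V'=O(\delta^{q+1}).\tag{15}$$

The terminal costs agree. Assume the bound on $V^{k+1}-V'^{k+1}$. By (F1), the difference $\Omega_t-\Omega'_t=\Phi_t-\Phi'_t$ and its gradient are $O(\delta^{q+1})$.

Compare the right-hand sides of (13) for the two solutions by making three replacements. Replacing $\Omega$ by $\Omega'$ costs $O(\delta^{q+1})$. Replacing the actions costs $O(\delta)\,O(\delta^q)$, by the Hessian bound in (14). Replacing the beliefs costs $O(\delta)\,O(\delta^q)$, by the gradient bound in (14).

On the left-hand side of (13) for the second solution, replacing $\lambda'$ by $\lambda$ also costs $O(\delta^{q+1})$, because $u'_j-\mathring u_j=O(\delta)$. Subtracting the two equations and applying (F2) gives the first bound in (15).

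For the costs, make the same replacements in $V_t^k-\mathring V_i^k=\mathbb E_t[\Phi_t-\mathring V_i^k]$. Replacing $\Phi$ costs $O(\delta^{q+1})$. Replacing the actions costs $O(\delta^{q+1})$, by the bound just proved and $\nabla_u\Phi_t=O(1)$. Replacing the beliefs costs $O(\delta^{q+1})$, because the integrand is $O(\delta)$. This proves (15).

*Step 3: Bayes' rule loses no order.* For a Gaussian density,

$$|\log\varphi_j(y_j-\mu_j)-\log\varphi_j(y_j-\mu'_j)|\le C|\mu_j-\mu'_j|\,(|y_j|+|\mu_j|+|\mu'_j|).$$

So if every center of one Gaussian mixture is within $O(\eta)$ of every center of another, their log-densities differ by $O(\eta)$. By (3), $\lambda_j^k\propto\lambda_j^{k_0}e^{\ell}$, where $\ell(\theta_j)$ is the accumulated log-likelihood. The map $\ell\mapsto\lambda_j^k$ ignores additive constants and is 2-Lipschitz from the maximum norm to the $\ell^1$ norm. This has two consequences.

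- (B1) In a PBNE, $\lambda^k-\lambda^{k_0}=O(\delta)$. Indeed, by Step 1 the centers of all types of a player are within $O(\delta)$ of one another.
- (B2) If two PBNEs start from the same $\lambda^{k_0}$ and $d(\sigma,\sigma')=O(\delta^q)$ at all histories, then $\lambda-\lambda'=O(\delta^q)$.

*Step 4: Conclusion.* For (a), fix a history of a PBNE at stage $k_0$. Compare its continuation with the solution in which the likelihood vector stays equal to $\lambda^{k_0}$. Step 1 and (B1) verify the hypotheses of Step 2 with $q=1$. Then (15), evaluated at stage $k_0$, is (a).

For (c), take $k_0=0$. Step 1 and (B2) give the case $q=1$. Step 2 and (B2) pass from $q$ to $q+1$. ∎

**Remark 2 (Randomization Is Rare).** In equilibrium $|x^{k+1}|\le C\langle x^k\rangle+|w^k|$. By Theorem 2(b) and Gaussian tail bounds, the probability that anyone ever randomizes is at most $C\exp(-\delta^{-2/p}/C)$, where $C$ now depends on $x^0$.

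## IV. Pursuit-Evasion with a Hidden Target

We show that the order in Theorem 2(a) cannot be improved and that Theorem 1 needs behavior strategies. Take $K=2$, scalar states, and standard normal noises. The evader, player 1, has type $\theta\in\{-1,+1\}$ and target $2\theta\delta$. The pursuer, player 2, has a single type and regards both values of $\theta$ as equally likely. She can move only at stage 1:

$$x_1^{k+1}=u_1^k+w_1^k,\qquad x_2^1=x_2^0+w_2^0,\qquad x_2^2=x_2^1+u_2^1+w_2^1.$$

The total costs of the evader and the pursuer are, respectively,

$$\sum_{k=0}^1\big(|u_1^k|^2+|x_1^{k+1}-2\theta\delta|^2\big)+|x_2^2|^2-|u_2^1|^2\qquad\text{and}\qquad|u_2^0|^2+|u_2^1|^2+|x_2^2-x_1^2|^2.$$

The matrices do not depend on the type, and the spread of the data is $2\delta$. At both stages $R_1,R_2>0$ and $G_{12}=0$, so the game is regular. By Theorem 1, it has a PBNE for every $\delta>0$.

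**Proposition 2.** Let $\chi=\mathbb E[\operatorname{sech}^2(\delta(\delta+w))]$, where $w$ is standard normal. The evader's receding-horizon action at stage 0 is $\theta\delta$. If both of his types act purely at $x^0$ in a PBNE, then

$$u_1^0(\theta)=\theta\delta-\tfrac14\chi\delta^2x_2^0\qquad\text{and}\qquad|x_2^0|\le\frac{16}{\chi^2\delta^3}.$$

*Proof.* Let $m=m(x_1^1)$ be the pursuer's posterior mean of $\theta$. At stage 1 both problems are strictly convex, and they give $u_1^1=\theta\delta$ and $u_2^1=(\delta m-x_2^1)/2$. The conditional expectation of $|x_2^2|^2-|u_2^1|^2$ is then $\delta m\,x_2^1+1$. Since $x_2^1$ is independent of $x_1^1$, type $\theta$ minimizes at stage 0

$$2(a-\theta\delta)^2+\delta x_2^0\,\mathbb E[m(a+w)].\tag{16}$$

With a frozen belief, $m$ is constant and the minimizer is $\theta\delta$.

Suppose that the two types play the pure actions $a_0+\theta\eta$. Bayes' rule gives $m(y)=\tanh(\eta(y-a_0))$. The first-order conditions are

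$$4(a_0+\theta\eta-\theta\delta)+\delta x_2^0\,\eta\,\mathbb E[\operatorname{sech}^2(\eta(\theta\eta+w))]=0,\qquad\theta=\pm1.$$

By symmetry, the expectation is the same for both types. Subtracting the two conditions gives $\eta=\delta$, and then $a_0=-\chi\delta^2x_2^0/4$.

A deviation to $a=\theta\delta$ lowers the first term of (16) by $\chi^2\delta^4|x_2^0|^2/8$. Since $|m|\le1$, it raises the second term by at most $2\delta|x_2^0|$. Optimality therefore requires $\chi^2\delta^3|x_2^0|\le16$. ∎

Fix $x^0$ with $x_2^0\ne0$ and let $\delta\to0$. Every PBNE is eventually pure at $x^0$ by Theorem 2(b), and $\chi\to1$. The receding-horizon error is thus asymptotic to $\delta^2|x_2^0|/4$, so the order $\delta^2$ is attained.

Now fix any $\delta>0$. Whenever $|x_2^0|>16/(\chi^2\delta^3)$, the evader randomizes in every PBNE. The pure affine equilibrium of [1, Theorem 1] therefore does not survive Bayesian updating, even under the same matrix conditions and with arbitrarily close targets.

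## V. Conclusion and Future Work

We have proved that LQ deception games between separately actuated robots have exact equilibria under Bayesian beliefs. It suffices that the matrices be close to those of a regular type-independent game, or that the actions be compactly constrained or sufficiently costly. For Gaussian noise and data close to a regular type-independent game, the equilibrium is unique to all orders, and the receding-horizon policy has a sharp second-order error.

Several questions remain open. We do not cover shared actuators, or strongly type-dependent matrices with cheap unconstrained control, both of which [1] allows under extrinsic beliefs. We do not prove exact uniqueness. The equilibrium we construct depends on the promised cost vector as well as on the state and the beliefs. Finally, the constants in Theorem 2 depend on the horizon, and bounds that are uniform in $K$ would be useful for long missions.
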